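# Spectral Factorization of Nonnegative Trigonometric Matrix Polynomials in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of the standard fast methods for spectral factorization grows as the spectrum approaches singularity. We give a deterministic algorithm whose bit complexity is nearly linear in the degree, however close the zeros are to the unit circle. The input is an $m\times m$ trigonometric polynomial $F$ of degree $p$ with $0\preceq F\preceq I$. The output is a minimum-phase factorization with uniform residual at most $2^{-b}$. If $F\succeq 2^{-b}I$, the computed factor is also within $2^{-b}$ of the exact one. The cost is $p\min\{m^5b,\,m^\mu b^5\}$ bit operations up to logarithmic factors, where $\mu\le3$ is an exponent for matrix multiplication. For fixed $m$ this is nearly linear in the size $pb$ of the data. The algorithm uses a filter bank to evaluate the gradient of the entropy without a spectral factor, and then recovers the factor from a Yule–Walker equation. The same bound holds for canonical Wiener–Hopf factorization when the factors and their inverses are bounded by $2^b$. We also obtain nearly linear-time synthesis of generalized quantum signal processing sequences for every polynomial bounded by one on the unit circle.**

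## I. Introduction

Let

$$F(z)=\sum_{k=-p}^{p}F_kz^k,\qquad F_{-k}=F_k^*\in\mathbf C^{m\times m},$$

with $p\ge1$. Inequalities between matrix functions are understood pointwise on $|z|=1$, and $\|\cdot\|_\infty$ is the maximum of the spectral norm on that circle. If $F\succ0$, the matrix Fejér–Riesz theorem [2] gives a unique factorization

$$F(z)=A(z)\,\Sigma\,A(z)^*,\qquad |z|=1. \tag{1}$$

Here $\Sigma\succ0$, and $A(z)=I+A_1z+\cdots+A_pz^p$ is *outer*, or minimum-phase: $\det A(z)\ne0$ for $|z|\le1$. Computing (1) is a basic step in prediction, moving-average estimation, filter design, and control.

The factorization also enters the entropic proximal methods of Chao and Vandenberghe [1]. They work with two conjugate functions, the negative entropy on the cone of nonnegative trigonometric polynomials and a function on the dual cone of positive semidefinite Toeplitz matrices. The second is evaluated by solving a Toeplitz equation, for which superfast algorithms exist. The first is evaluated by spectral factorization. Since solutions of optimization problems typically lie on the boundary of the cone, it is natural to ask whether the two functions are equally cheap near the boundary. We show that they are, up to logarithmic factors.

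We count bit operations, and $\tilde O$ hides powers of logarithms of the parameters. Let $\mu\in(2,3]$ be a constant such that integer matrices of order $n$ with $w$-bit entries can be multiplied in $\tilde O(n^\mu w)$ operations. Define

$$\mathcal C(m,p,b)=p\,\min\{m^5b,\ m^\mu b^5\}.$$

**Theorem 1.** *Let $b\ge1$ be an integer and suppose $2^{-b}I\preceq F\preceq I$. A deterministic algorithm reads $O(b+\log(mp))$ digits of each coefficient entry of $F$ and, in $\tilde O(\mathcal C(m,p,b))$ bit operations, computes $\hat\Sigma\succ0$ and an outer polynomial $\hat A$ of degree at most $p$, with $\hat A(0)=I$ and*

$$\|\hat A-A\|_\infty\le2^{-b},\qquad\|\hat\Sigma-\Sigma\|\le2^{-b}.$$

**Corollary 2.** *Suppose only that $0\preceq F\preceq I$. At the same cost one can compute $\hat\Sigma\succ0$ and an outer $\hat A$ of degree at most $p$ with $\|F-\hat A\hat\Sigma\hat A^*\|_\infty\le2^{-b}$.*

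The corollary allows zeros of any multiplicity on the circle, and also $\det F\equiv0$. It bounds the residual, and makes no claim about the distance to an exact factor of a singular $F$.

For fixed $m$ the cost is $\tilde O(pb)$, which is optimal up to logarithmic factors. Indeed, when $b$ exceeds a suitable multiple of $\log(2mp)$, small perturbations of $I/2$ give $2^{\Omega(m^2pb)}$ inputs that require different outputs. When $b$ is polylogarithmic the cost is $\tilde O(m^\mu p)$, the same as the bound for multiplying the factors together.

*Earlier work.* The classical methods are surveyed in [3]; see also [4], [5]. The cepstral method, which is restricted to $m=1$, and Bauer's method use a grid or a matrix section whose length is at least of the order of the reciprocal distance from the zeros to the circle. This can be $2^{b/2}$ already for $p=1$. General Riccati solvers work with dense matrices of order $mp$.

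The closest results are of three kinds.

- Bini, Fiorentino, Gemignani, and Meini [6], [7] use Graeffe's iteration and cyclic reduction, with an arithmetic cost per step that can be nearly linear in $p$. They also recover the factor from the central coefficients of $1/F$, as we do. Their iterations need order $b$ steps in the worst case, which costs at least $pb^2$ with $b$-digit arithmetic. We are not aware of a bit complexity analysis of these methods that is nearly linear in $p$.
- For $m=1$, Pan's factorization of a polynomial into linear factors [8] leads to $\tilde O(p(p+b))$ bit operations. This is quadratic in $p$ at moderate precision.
- Moroz [10] approximates a scalar polynomial locally by polynomials whose degree is proportional to the precision. He obtains nearly linear-time multipoint evaluation, and root isolation when all roots are well conditioned. We borrow this principle of localization. A lower bound on $F$ does not make its roots well conditioned, although for $m=1$ a random perturbation might overcome this. For $m>1$ the roots of $\det F$ do not determine the factor.

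The main new step is a reduction from degree $p$ to about $p/b$ problems of degree about $b$. The factor $A$ depends nonlocally on $F$, but $F^{-1}$, which represents the gradient of the entropy, is local. We approximate $F$ on short arcs by periodic functions that are convex combinations of values of $F$. These inherit the lower bound on $F$, so their inverses can be computed separately and recombined.

Section II treats structured linear equations in finite precision, and Section III reduces the factorization to the computation of Fourier coefficients of $F^{-1}$. Section IV solves that problem for low degrees. The reduction to low degree is in Section V, and applications follow in Section VI. The Appendix contains the rounding error analysis for Section II.

## II. Structured equations in finite precision

### A. Arithmetic

A *$w$-bit number* is a complex number whose real and imaginary parts have at most $w$ binary digits on each side of the point. We use the following standard facts [11], [12].

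- Polynomials of degree $n$ with $w$-bit coefficients can be multiplied exactly in $\tilde O(nw)$ operations. For matrix coefficients of order $O(m)$ the cost is $\tilde O(m^\mu nw)$.
- An exact Taylor shift by an $O(\log 2n)$-bit number costs $\tilde O(n(n+w))$.
- A fast Fourier transform of $n$ such numbers, to accuracy $2^{-w}$, costs $\tilde O(nw)$.
- Elementary functions can be evaluated to $w$ digits in $\tilde O(w)$ operations.

Let $S$ have order $n\le2^w$ and $O(w)$-bit entries, with $2^{-w}I\preceq S\preceq2^wI$. It can be inverted to accuracy $2^{-w}$ at cost

$$\tilde O(\min\{n^4w,\ n^\mu w^2\}). \tag{2}$$

The first bound comes from exact fraction-free elimination [13]. For the second, put $Q=I-2^{-w}S$ and take $O(w)$ factors of $S^{-1}=2^{-w}\prod_{j\ge0}(I+Q^{2^j})$. Since $\|Q\|\le1$, rounding errors are magnified by at most $2^{O(w)}$, so $O(w)$ digits suffice.

### B. Generators

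Let $Z$ be the block lower shift matrix with $n$ block rows of height $m$. Let $J$ be a diagonal matrix of order at most $4m$ with diagonal entries $\pm1$. A matrix $G$ of compatible size *generates* the Hermitian matrix

$$\mathcal R(G)=\sum_{k=0}^{n-1}Z^kHJH^*(Z^*)^k,\qquad H=(I-Z)G. \tag{3}$$

Thus $R=\mathcal R(G)$ is the unique solution of $R-ZRZ^*=HJH^*$. With $\Omega=(I+Z)(I-Z)^{-1}$, an equivalent equation is

$$\Omega R+R\Omega^*=2GJG^*. \tag{4}$$

We write $\mathcal R^\sharp$ for the map (3) with $Z$ replaced by $Z^*$ throughout. Multiplying $\mathcal R(G)$, $\mathcal R^\sharp(G)$, or one of their submatrices by a matrix with $O(m)$ columns takes two matrix polynomial products.

Suppose $R\succ0$ and put $X=R^{-1}G$. Multiplying (4) by $R^{-1}$ on both sides gives

$$R^{-1}=\mathcal R^\sharp(X). \tag{5}$$

Now partition $G$ into top and bottom parts $G_1,G_2$, and partition $R$ and $\Omega$ accordingly. Since $\Omega$ is block lower triangular, $R_{11}=\mathcal R(G_1)$. The Schur complement $S=R_{22}-R_{21}R_{11}^{-1}R_{12}$ is generated by

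$$G'=G_2-R_{21}R_{11}^{-1}G_1. \tag{6}$$

To verify this, multiply (4) on the left by $[-R_{21}R_{11}^{-1}\ \ I]$ and on the right by the adjoint of that matrix. The result is $\Omega_{22}S+S\Omega_{22}^*=2G'JG'^*$.

The *$k$th pivot row* $U_k$ is the first block row of (6) when $G_1$ has $k$ block rows. We take $U_0$ to be the first block row of $G$.

### C. Divide-and-conquer algorithm

The following recursion is a version of the algorithm of Morf [14] and Bitmead and Anderson [15] that needs no compression of generators; compare [16].

**Algorithm II.1.** *Structured solver.*

**Input.** A generator $G$ with $n$ block rows and $R=\mathcal R(G)\succ0$.

**Output.** $X=R^{-1}G$ and the pivot rows $U_0,\dots,U_{n-1}$.

**Algorithm.** If $n=1$, return $X=(GJG^*)^{-1}G$ and $U_0=G$. Otherwise split $G$ after $\lceil n/2\rceil$ block rows.

1. Apply the algorithm to $G_1$ to obtain $X_1$.
2. Form $G'=G_2-R_{21}X_1$.
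3. Apply the algorithm to $G'$ to obtain $X_2$.
4. Return the concatenated lists of pivot rows, and
$$X=\begin{bmatrix}X_1-\mathcal R^\sharp(X_1)R_{12}X_2\\X_2\end{bmatrix}.$$

Correctness follows from (5), (6), and block elimination in the augmented matrix $[R\ \ G]$. The Appendix proves the following finite-precision statement.

**Lemma 3.** *Suppose $2^L\ge8mn$, the entries of $G$ have $O(L)$ bits, $\|G\|\le2^L$, and $R=\mathcal R(G)\succeq2^{-L}I$. Let $B$ be an $nm\times m$ matrix with $O(L)$-bit entries. Then $R^{-1}B$ and all pivot rows can be computed with error at most $2^{-L}$ in $\tilde O(n\min\{m^4L,m^\mu L^2\})$ bit operations.*

## III. Entropy and the inverse spectrum

### A. Yule–Walker equation

The negative entropy of $F\succ0$ is

$$\phi(F)=-\frac1{2\pi}\int_0^{2\pi}\log\det F(e^{i\omega})\,d\omega=-\log\det\Sigma.$$

Write $Y(z)=F(z)^{-1}=\sum_{k\in\mathbf Z}Y_kz^k$. Differentiation under the integral shows that $-\nabla\phi(F)$ is represented by $Y_0,\dots,Y_p$. In [1] this gradient is obtained from the spectral factor by running the Levinson–Durbin recursion backwards. We use the correspondence in the opposite direction.

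By (1), $YA\Sigma=(A^{-1})^*$. Since $A$ is outer, the right-hand side is $I$ plus a series in negative powers of $z$. Therefore

$$\mathcal T C=E,\qquad\mathcal T=[Y_{k-l}]_{k,l=0}^p, \tag{7}$$

where $C$ and $E$ are the block columns $(\Sigma,A_1\Sigma,\dots,A_p\Sigma)$ and $(I,0,\dots,0)$. The matrix $\mathcal T$ has the form (3), with

$$H=[\,c+E/2\ \ \ c-E/2\,],\qquad J=\operatorname{diag}(I,-I),$$

where $c$ is the block column $(Y_0/2,Y_1,\dots,Y_p)$.

If $\delta I\preceq F\preceq I$, then

$$I\preceq\mathcal T\preceq\delta^{-1}I,\qquad\delta I\preceq\Sigma\preceq I,\qquad\|A(z)^{\pm1}\|\le\delta^{-1/2}\quad(|z|\le1). \tag{8}$$

The first statement follows from the bounds on $Y$, and the second from $\Sigma=E^*\mathcal T^{-1}E$. The third follows from (1) and the maximum principle.

### B. The inversion problem

The *inversion problem with parameters $(m,p,L)$*, where $2^L\ge8mp$, is the following. Given $F$ of degree at most $p$ with $2^{-L}I\preceq F\preceq I$, compute $Y_k$ for $|k|\le p$, each with error at most $2^{-L}$.

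Constants in the exponents are immaterial. Bounds $2^{-O(L)}I\preceq F\preceq2^{O(L)}I$ and a tolerance $2^{-O(L)}$ are handled by scaling $F$ and multiplying $L$ by a constant. The identity

$$\hat F^{-1}-F^{-1}=\hat F^{-1}(F-\hat F)F^{-1} \tag{9}$$

allows us to round $F$ to $O(L)$ bits first. Hermitian symmetry is preserved in all roundings.

**Proposition 4.** *The inversion problem can be solved in $\tilde O(\mathcal C(m,p,L))$ bit operations.*

This is proved in Sections IV and V. We first deduce the main results.

*Proof of Theorem 1.* Put $\delta=2^{-b}$ and $L=3b+3\lceil\log_2(8mp)\rceil$. Proposition 4 gives a Hermitian block Toeplitz matrix $\hat{\mathcal T}$ with $\|\hat{\mathcal T}-\mathcal T\|\le3p2^{-L}\le1/2$. By (8), the inverses differ by at most $6p2^{-L}$. Lemma 3, used with a constant multiple of $L$, then gives $\hat C$ with

$$\|\hat C-C\|\le\tau:=7p2^{-L}.$$

Let $\hat\Sigma$ be the Hermitian part of the first block of $\hat C$. Then $\|\hat\Sigma-\Sigma\|\le\tau$ and $\hat\Sigma\succeq(\delta/2)I$. Since $\|C\|\le1$, we have $\|\hat C_k\hat\Sigma^{-1}-A_k\|\le4\tau/\delta^2$. Compute these products to accuracy $\tau$ to obtain $\hat A_1,\dots,\hat A_p$. Then

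$$\|\hat A-A\|_\infty\le5p\tau/\delta^2<\delta.$$

By (8), $\|A^{-1}(\hat A-A)\|<1$ on the closed disk, so $\hat A$ is outer. The cost is $\tilde O(\mathcal C(m,p,L))=\tilde O(\mathcal C(m,p,b))$. ∎

*Proof of Corollary 2.* Put $\epsilon=2^{-b-1}$. The polynomial $F'=(1-\epsilon)F+\epsilon I$ satisfies $\epsilon I\preceq F'\preceq I$ and $\|F'-F\|_\infty\le\epsilon$. Apply Theorem 1 to $F'$ with tolerance $\tau=\epsilon^2/8$. By (8), $\|F'-\hat A\hat\Sigma\hat A^*\|_\infty\le7\tau/\epsilon<\epsilon$. ∎

When $F\succeq2^{-b}I$, the same estimate applies to $F$ itself. A single run with $O(b)$ digits then gives both guarantees.

## IV. Polynomials of low degree

This section gives two methods for the inversion problem. They will be used only when $p=O(L)$.

### A. Scalar polynomials

The first method uses the following theorem of Pan [8, theorem 2.1.1], in the form stated in [9, theorem 2]. Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

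*Let $Q$ have degree $\nu$, leading coefficient $Q_\nu$, and all its zeros in the closed unit disk. For $w\ge\nu\log\nu$, one can compute $O(w)$-bit numbers $u_1,\dots,u_\nu$ with*

$$\Big\|Q-Q_\nu\prod_j(u-u_j)\Big\|_1\le2^{-w}\|Q\|_1 \tag{10}$$

*in $\tilde O(\nu w)$ bit operations.*

Feng and Nir [17] report that they could not verify parts of the running time analysis in [8]. We use the theorem as published, and only for the term $m^5b$ in $\mathcal C$. The term $m^\mu b^5$ is independent of it.

**Lemma 5.** *The inversion problem with parameters $(1,n,\Lambda)$ can be solved in $\tilde O(n(n+\Lambda))$ bit operations.*

*Proof.* Call the input $f$, and put $P(z)=z^nf(z)$ and $\epsilon=2^{-5\Lambda-2}$. We construct an outer polynomial $q$ with $|q|\approx f$, and then use $1/f\approx f/|q|^2$.

*Change of variable.* The mean of $f$ over the roots of unity of any order greater than $n$ is $f_0$. A Fourier transform therefore finds a root of unity $\zeta$ with $f(\zeta)\ge f_0/2$. Since $|f_k|\le f_0$, we have $|P'|\le9n^2f_0$ for $|z|\le1+1/(2n)$.

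Choose a power of two $\rho\in(1/(80n^2),1/(40n^2)]$ and an $O(\log2n)$-bit number $z_0$ within $\rho$ of $\zeta$. Then $P$ has no zero in $|z-z_0|\le\rho$, and $|P(z_0)|\le2$. The polynomial

$$Q(u)=u^{2n}P(z_0+\rho/u)$$

has degree $2n$, leading coefficient $P(z_0)$, and all its zeros in the unit disk. In particular $\|Q\|_1\le4^n|P(z_0)|$. It is computed by a Taylor shift.

*An outer polynomial.* Apply (10) with $w>4n$. For $|u|\ge2$ we have $|Q(u)|\ge|P(z_0)|(|u|/2)^{2n}$, so (10) forces $|u_j|<2$. Undoing the change of variable gives

$$\hat P(z)=P(z_0)\prod_{j=1}^{2n}\big(1-u_j(z-z_0)/\rho\big),\qquad\|P-\hat P\|_\infty\le2^{1-w}(6/\rho)^{2n}.$$

A choice $w=O(\Lambda+n\log2n)$ makes this error at most $\epsilon/2$. Then $\hat P$ has no zero on the circle.

Replace each linear factor $\alpha+\beta z$ that has $|\alpha|<|\beta|$ by $\bar\beta+\bar\alpha z$. The new product is outer and has the same modulus on the circle. Expand it with a balanced product tree. All partial products have norm $2^{O(n\log2n)}$, so $O(w)$ working digits give an approximation $q$ with $O(\Lambda)$-bit coefficients and uniform error at most $\epsilon/2$. By Rouché's theorem $q$ is outer. On the circle, $\big||q|-f\big|\le\epsilon$, and hence

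$$\left|\frac1f-\frac f{|q|^2}\right|\le3\epsilon\,2^{3\Lambda+2}=3\cdot2^{-2\Lambda}. \tag{11}$$

*Fourier coefficients.* Let $T$ be the Toeplitz matrix of order $2n+1$ with symbol $1/|q|^2$. By (7) and the Gohberg–Semencul formula [18], $T^{-1}$ has the form (3), where $J=\operatorname{diag}(1,-1)$ and the columns of $H$ are

$$(q_0,\dots,q_{2n}),\qquad(0,\bar q_{2n},\dots,\bar q_1).$$

Its eigenvalues lie in $[2^{-2\Lambda-2},4]$. Lemma 3, applied to $R=T^{-1}$, gives the first column of $T$ to accuracy $2^{-2\Lambda}$. Convolving with $f$ and using (11) gives the coefficients of $1/f$ of index $|k|\le n$, with error at most $(2n+4)2^{-2\Lambda}\le2^{-\Lambda}$. Every step costs $\tilde O(n(n+\Lambda))$. ∎

### B. Matrix polynomials

**Lemma 6.** *The inversion problem can be solved in $\tilde O(m^5pL+m^2p^2)$ bit operations.*

*Proof.* Clear the denominators in $z^pF(z)$. Its minors have degree at most $2mp$ and Gaussian integer coefficients of $O(mL)$ bits. Substitute $z=2^w$ with a sufficiently large $w=O(mL)$, so that each minor can be read from its value. The leading principal minors are nonzero because $F\succ0$. Fraction-free Gauss–Jordan elimination now gives $f=\det F$ and $\operatorname{adj}F$ exactly, in $O(m^3)$ operations on numbers of $O(m^2pL)$ bits.

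The trigonometric polynomial $f$ has degree at most $n=mp$ and satisfies $2^{-mL}\le f\le1$. The adjugate has degree at most $n-p$ and norm at most one. Apply Lemma 5 with $\Lambda=2mL$ and convolve the result with $\operatorname{adj}F$. This gives $Y_k$ for $|k|\le p$, with error at most $2n2^{-\Lambda}\le2^{-L}/4$, and we round to $O(L)$ bits. The last two steps cost $\tilde O(m^2p^2+m^4pL)$. ∎

### C. Cyclic reduction

The second method is cyclic reduction [6], applied to dense matrices.

**Lemma 7.** *The inversion problem can be solved in $\tilde O((mp)^\mu L^3)$ bit operations.*

*Proof.* Group the doubly infinite matrix $[F_{k-l}]$ into blocks of order $m(p+1)$. It becomes block tridiagonal, with symbol

$$\mathbf F(z)=\mathbf F_0+\mathbf O(z),\qquad\mathbf O(z)=\mathbf F_1z+\mathbf F_1^*z^{-1}.$$

We still have $2^{-L}I\preceq\mathbf F\preceq I$, and the mean of $\mathbf F^{-1}$ over the circle is $\mathcal T$. The harmonic mean

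$$\mathbf F'(z^2)=2\big(\mathbf F(z)^{-1}+\mathbf F(-z)^{-1}\big)^{-1}=\mathbf F_0-\mathbf O(z)\mathbf F_0^{-1}\mathbf O(z) \tag{12}$$

defines another symbol of degree at most one, with the same bounds.

After $k$ steps of (12), the inverse of the symbol at $z=1$ is the average of the original $\mathbf F^{-1}$ over the $2^k$th roots of unity. The derivative of $\mathbf F(e^{i\omega})^{-1}$ has norm at most $2^{2L+1}$. For $k=3L+6$ the average is therefore within $2^{-L}/4$ of $\mathcal T$.

The harmonic mean is monotone and homogeneous. Hence an exact step preserves a relation $(1-\epsilon)\mathbf F\preceq\hat{\mathbf F}\preceq(1+\epsilon)\mathbf F$. If each step is computed with uniform error at most $2^{-6L}$, then $\epsilon$ increases by at most $2^{-5L}$ per step. The final inverse changes by at most $2k2^{-4L}\le2^{-L}/4$, and we compute it to accuracy $2^{-L}/4$. By (2), each of the $O(L)$ steps costs $\tilde O((mp)^\mu L^2)$. ∎

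## V. Subband reduction

We now prove Proposition 4. Put $s=5L$ and $\eta=2^{-s}$. If $p\le s$, Lemmas 6 and 7 already give the result, so assume $p>s$. Let $M$ be the least power of two with $Ms\ge p$, and set

$$N=4M,\qquad D=Ns,\qquad t=\pi/N,\qquad\omega_j=2\pi j/N\quad(0\le j<N).$$

Then $N=O(p/L)$ and $8M\le2^L$. In this section we write $F(\omega)$ for $F(e^{i\omega})$, and measure distances modulo $2\pi$.

### A. Windows

Let $\xi$ be a centered Gaussian variable with variance $t^2/(2s)$. For $n\in\{M,N\}$ define

$$w_n(\omega)=\operatorname{Prob}\big(\omega+\xi\in[-\pi/n,\pi/n]+2\pi\mathbf Z\big).$$

The $n$ translates of $w_n$ by multiples of $2\pi/n$ are nonnegative and sum to one. Since $\operatorname{Prob}(|\xi|>t)\le2e^{-s}\le\eta$, we have

$$w_M(\omega)\ge1-\eta\quad\text{if }|\omega|\le2t,\qquad\sum_{j:\,|\omega-\omega_j|>2t}w_N(\omega-\omega_j)\le\eta. \tag{13}$$

The Fourier coefficients are

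$$\hat w_n(k)=\frac{\sin(\pi k/n)}{\pi k}\exp\Big(-\frac{\pi^2k^2}{4sN^2}\Big),\qquad\hat w_n(0)=\frac1n.$$

For $|k|>D$ the exponential is at most $e^{-2|k|/N}$. Consequently

$$|\hat w_n(k)|\le\frac1n,\qquad\sum_{|k|>D}|\hat w_n(k)|\le\frac{e^{-2s}}{\pi s}\le\eta. \tag{14}$$

### B. Local models

For each $j$, define a $2\pi$-periodic function $\Phi^{(j)}$ by

$$\Phi^{(j)}(M\omega)=\sum_{l=0}^{M-1}w_M\Big(\omega+\frac{2\pi l}M-\omega_j\Big)\,F\Big(\omega+\frac{2\pi l}M\Big). \tag{15}$$

The right-hand side is a convex combination of values of $F$. By (13), the term $l=0$ carries almost all of the weight when $\omega$ is near $\omega_j$. Thus

$$2^{-L}I\preceq\Phi^{(j)}\preceq I,\qquad\|\Phi^{(j)}(M\omega)-F(\omega)\|\le\eta\quad\text{if }|\omega-\omega_j|\le2t. \tag{16}$$

Truncating the Fourier series of $w_M$ at degree $D$ changes (15) by at most $M\eta$. The sum over $l$ retains only frequencies divisible by $M$. The truncated function therefore has Fourier coefficients

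$$M\sum_{|k|\le D}\hat w_M(k)e^{-ik\omega_j}F_{Mr-k},\qquad r\in\mathbf Z. \tag{17}$$

These vanish for $|r|>5s$, because $D+p\le5Ms$. Each local model thus has degree $O(L)$.

### C. The algorithm

**Algorithm V.1.** *Subband inversion.*

**Input.** A polynomial $F$ of degree at most $p$ with $2^{-L}I\preceq F\preceq I$, where $2^L\ge8mp$ and $p>5L$.

**Output.** The coefficients $Y_k$ of $F^{-1}$ for $|k|\le p$, each with error at most $2^{-L}$.

**Algorithm.**

1. For each $j$, evaluate (17) accurately enough to obtain a Hermitian trigonometric polynomial $F^{(j)}$ of degree at most $5s$ with $\|F^{(j)}-\Phi^{(j)}\|_\infty\le2M\eta$.
2. Use Lemma 6 or Lemma 7 to compute the coefficients $Y^{(j)}_r$ of $Y^{(j)}=(F^{(j)})^{-1}$ for $|r|\le5s$, with error at most $\eta$.
3. For $|k|\le p$, evaluate the following sum to accuracy $\eta$ and return it:
$$\sum_{j=0}^{N-1}\ \sum_{r:\,|k-Mr|\le D}\hat w_N(k-Mr)\,e^{-i(k-Mr)\omega_j}\,Y^{(j)}_r. \tag{18}$$

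Step 2 is valid because (16) implies $2^{-L-1}I\preceq F^{(j)}\preceq2I$. Only indices $|r|\le5s$ occur in (18).

To bound the error, define

$$\tilde Y(\omega)=\sum_{j=0}^{N-1}w_N(\omega-\omega_j)\,Y^{(j)}(M\omega).$$

If $|\omega-\omega_j|\le2t$, then (9) and (16) give

$$\|Y^{(j)}(M\omega)-Y(\omega)\|\le2^{2L+1}(1+2M)\eta\le6M2^{2L}\eta.$$

For the other indices the difference is at most $2^{L+1}$, and by (13) their total weight is at most $\eta$. Hence

$$\|\tilde Y-Y\|_\infty\le8M2^{2L}\eta.$$

With exact $Y^{(j)}_r$, the sum (18) is the $k$th Fourier coefficient of $\tilde Y$ after $w_N$ has been truncated at degree $D$. By (14), this truncation contributes at most $N2^{L+1}\eta$, and the errors in step 2 contribute at most $(10s+1)\eta$. Including the rounding in step 3, the total error is at most

$$(16M2^{2L}+10s+2)\eta\le(2^{3L+1}+50L+2)\,2^{-5L}\le2^{-L},$$

where we used $L\ge3$.

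### D. Complexity

Direct summation in (17) and (18) would be too expensive. We use the polyphase form of a DFT filter bank [19]. Set the window coefficients to zero for $|k|>D$. The remaining $O(p)$ coefficients can be computed to $O(L)$ digits in $\tilde O(pL)$ operations.

Writing $k=a+Nq$ with $0\le a<N$, we can express (17) as

$$M\sum_{a=0}^{N-1}e^{-ia\omega_j}\sum_q\hat w_M(a+Nq)\,F_{M(r-4q)-a}.$$

For fixed $a$, the inner sums for all $r$ form one convolution of length $O(s)$. For fixed $r$, the outer sums for all $j$ form one Fourier transform of length $N$.

For (18), first use Fourier transforms to compute $V_{a,r}=\sum_je^{-ia\omega_j}Y_r^{(j)}$, with $a$ taken modulo $N$. For $k=a+Nq$, the sum (18) equals

$$\sum_r\hat w_N\big(a+M(4q-r)\big)\,V_{a-Mr,\,r}.$$

For fixed $a$, this is again one convolution of length $O(s)$.

Steps 1 and 3 thus consist of $O(N)$ convolutions of length $O(s)$ and $O(s)$ transforms of length $N$, for each of the $m^2$ matrix entries. The data and the linear maps have norm $2^{O(L)}$, so $O(L)$ digits suffice. These steps cost $\tilde O(m^2pL)$.

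Step 2 solves $O(p/L)$ problems whose degree and precision are both $O(L)$. Each costs $\tilde O(\min\{m^5L^2,m^\mu L^{\mu+3}\})$. Since $\mu\le3$, the total is $\tilde O(\mathcal C(m,p,L))$. This proves Proposition 4. ∎

## VI. Applications

Throughout this section, $L$ is a sufficiently large constant multiple of $b+\log(8mp)$.

### A. Entropy and stability tests

Let $f$ and $g$ be scalar trigonometric polynomials of degree at most $p$, with values in $[2^{-b},1]$. Theorem 1 gives $\phi(f)=-\log\Sigma$, and Proposition 4 gives $\nabla\phi(f)$. Together they give the Itakura–Saito distance used in [1],

$$d(f,g)=\phi(f)-\phi(g)+\sum_{|k|\le p}f_k\,(1/g)_{-k}-1.$$

All three quantities are obtained to accuracy $2^{-b}$ in $\tilde O(pb)$ bit operations.

Similarly, let $q$ be a polynomial of degree $p$ with $2^{-b}\le|q|\le1$ on the circle. The number of its zeros in the disk is the mean of $zq'\bar q/|q|^2$ over the circle. Proposition 4, applied to $|q|^2$, determines this integer in $\tilde O(pb)$ operations. In particular it decides the stability of $q$.

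### B. Wiener–Hopf factorization

Positivity of the symbol can be replaced by a bound on its factors.

**Theorem 8.** *Let an $m\times m$ Laurent polynomial have a factorization $W=W_+W_-$, where $W_+(z)$ and $W_-(1/z)$ are outer polynomials of degree at most $p$ and $W_-(\infty)=I$. Suppose both factors and their inverses have norm at most $2^b$ on the circle. Then the factors can be computed from $W$, with uniform error at most $2^{-b}$, in $\tilde O(\mathcal C(m,p,b))$ bit operations.*

*Proof.* Put $Y=W^{-1}=W^*(WW^*)^{-1}$. Proposition 4, applied to $WW^*$ with degree bound $3p$, gives $Y_k$ for $|k|\le2p$. Let

$$T=[Y_{k-l}]_{0\le k\le2p,\ 0\le l\le p}.$$

Since $YW_+=W_-^{-1}$, the coefficient column $C$ of $W_+$ satisfies $TC=E$, where $E$ now has $2p+1$ blocks.

We bound $T$ from below, using $L^2$ norms for vector functions and $\Pi$ for projections onto sets of powers of $z$. Let $u$ be a vector polynomial of degree at most $p$. Split $Yu=v_-+v_0+v_+$ into its negative powers, its powers from $0$ to $2p$, and its powers above $2p$. The coefficients of $v_0$ are $Tu$.

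In the identity $u=W(v_-+v_0+v_+)$, the terms $u$ and $Wv_-$ have no powers above $p$, while $Wv_+$ has only such powers. Hence $Wv_+=-\Pi_{>p}Wv_0$, and $\|v_+\|\le2^{4b}\|v_0\|$. Also

$$W_+^{-1}u=W_-Yu=\Pi_{\ge0}W_-(v_0+v_+).$$

It follows that $\|u\|\le2^{6b+1}\|Tu\|$. Thus $R=T^*T\succeq2^{-12b-2}I$, and $O(L)$ digits of the $Y_k$ determine $C=R^{-1}T^*E$ to the required accuracy.

For $k,l\ge1$ we have

$$R_{kl}-R_{k-1,l-1}=Y_{-k}^*Y_{-l}-Y_{2p+1-k}^*Y_{2p+1-l},$$

and the same identity holds for the rounded data. The first block column of $R$ is a convolution, and its contribution to $R-ZRZ^*$ is represented as in Section III-A. This gives a generator with $4m$ columns, so Lemma 3 yields $W_+$.

Applying the same procedure to $W^*$ yields $W_-^*W_+(0)^*$, from which we obtain $W_-$. ∎

### C. Lossless filters and quantum signal processing

For a nonzero row vector $u\in\mathbf C^{1\times2}$, define

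$$P_u=u^*u/\|u\|^2,\qquad V_u(z)=P_u+z(I-P_u).$$

Products of these matrices are the lossless lattice filters of [19]. Each $V_u$ is conjugate to $\operatorname{diag}(1,z)$ by a constant unitary matrix. The products are therefore also the sequences of generalized quantum signal processing [20], [21]. The synthesis problem is to realize a given polynomial $\beta$ as an entry of such a product.

Haah's algorithm [20] has polylogarithmic dependence on the tolerance and cubic dependence on the degree. The Fourier methods of [22], [23] compute an outer factor of $1-|\beta|^2$ at a cost polynomial in the reciprocal of the margin $1-\|\beta\|_\infty$; see [24] for a method based on power sums of roots. Given that factor, Ni, Sarkar, Ying, and Lin [25] recover the sequence stably in $O(p\log^2p)$ arithmetic operations. As noted in [26], the guarantees of [22], [25] deteriorate as the margin tends to zero. The next result requires no margin. Its use of displacement structure follows [25].

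**Theorem 9.** *Let $\beta$ be a scalar polynomial of degree at most $p$ with $\|\beta\|_\infty\le1$. In $\tilde O(pb)$ bit operations one can compute nonzero rows $u_0,\dots,u_p$ such that the first entry of*

$$\frac{u_p}{\|u_p\|}\,V_{u_{p-1}}(z)\cdots V_{u_0}(z) \tag{19}$$

*is within $2^{-b}$ of $\beta(z)$ on the unit circle.*

*Proof.* Put $\epsilon=2^{-b-1}$. Let $\alpha=\Sigma^{1/2}A$ be the outer factor of $1-(1-\epsilon)^2|\beta|^2\ge\epsilon$. The row polynomial $h=((1-\epsilon)\beta,\ \alpha)$ has norm one on the circle.

Take the coefficients of $h$ as the rows of $H$ in (3), with $J=I$ and $n=p+1$. Then $R\succeq T_\alpha T_\alpha^*$, where $T_\alpha$ is the lower triangular Toeplitz matrix of $\alpha$. Since $\alpha$ is outer, $\|T_\alpha^{-1}\|\le\|1/\alpha\|_\infty$. Hence $R\succeq\epsilon I$.

We claim that the pivot rows of $G$, inserted in (19), give $h$ exactly. Put $u_0=h(0)$ and $P=P_{u_0}$. The rows of $G$ are the first $n$ coefficients of $h/(1-z)$, and the first column of $R$ is $Hu_0^*$. By (6), eliminating one row leaves the first $n-1$ coefficients of

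$$\frac1z\Big(\frac h{1-z}-hP\Big)=\frac{h'}{1-z},\qquad h'=hP+z^{-1}h(I-P).$$

The row $h'$ is a polynomial because $u_0(I-P)=0$. Its degree is at most $p-1$, because the coefficient $h_pu_0^*$ of $z^p$ in $hh^*=1$ vanishes. It has norm one on the circle, and $h=h'V_{u_0}$. The claim follows by induction.

Each $\|u_k\|^2$ is a diagonal entry of a Schur complement of $R$, so it is at least $\epsilon$. Errors of size $\tau\le\epsilon$ in the $u_k$ therefore change each factor in (19) by $O(\tau/\epsilon)$. Since the factors have norm one, the product changes by $O(p\tau/\epsilon)$.

By the Appendix, the pivot rows are locally Lipschitz functions of $G$, with a constant polynomial in $p/\epsilon$. It is thus enough to compute $\alpha$ to $O(L)$ digits by Theorem 1 and then apply Lemma 3. ∎

## VII. Conclusion

For matrices of fixed order, spectral factorization to a given residual has the bit complexity of polynomial multiplication, up to logarithmic factors. No lower bound on the spectrum is needed. The algorithm evaluates the gradient of the entropy separately in narrow frequency bands and then solves one Toeplitz equation.

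The results are complexity bounds, and we have not tested an implementation. It remains open whether the two terms in $\mathcal C$ can be replaced by the single bound $m^\mu pb$.

## Appendix

We prove Lemma 3. The two recursive calls in Algorithm II.1 are sequential, so a direct bound on error propagation would square the amplification factor at each level. We avoid this by comparing the output of each call with the exact answer for the input that it actually receives.

*Uniform bounds.* Let $G_v$ be the input at node $v$ of the recursion in exact arithmetic. Eliminating rows of $[R\ \ G]$ in stages gives the same result as eliminating them at once. Thus $G_v$ is a leading part of the original $G$, or of a generator (6) formed directly from it. Consequently

$$\mathcal R(G_v)\succeq2^{-L}I,\qquad\|G_v\|\le\|G\|(1+2^L\|R\|)=2^{O(L)},$$

independently of the depth of $v$. From (3),

$$\|\mathcal R(G)-\mathcal R(\hat G)\|\le4n(\|G\|+\|\hat G\|)\,\|G-\hat G\|, \tag{20}$$

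and the same holds for $\mathcal R^\sharp$. There is therefore a radius $\varrho=2^{-O(L)}\le1$ such that $\mathcal R\succeq2^{-L-1}I$ on the ball of radius $\varrho$ about every $G_v$.

Let $\mathcal S(G)$ denote the exact output $(X,U_0,U_1,\dots)$, measured by the largest norm of a component. Each component is an expression of bounded length in submatrices of $G$ and $\mathcal R(G)$ and the inverse of one principal submatrix. So there is a number $K=2^{O(L)}\ge1$ with two properties:

- $\mathcal S$ is $K$-Lipschitz on each of these balls.
- The formulas in steps 2 and 4 are $K$-Lipschitz in each argument, for $G$ in such a ball and $X_1,X_2$ within distance one of values of $\mathcal S$ on the balls of the children.

*Induction.* Put $\Gamma=5K^3$, and let $d=\lceil\log_2n\rceil$ be the height of the tree. Carry out steps 2 and 4, and the computations at the leaves, with error at most $\epsilon\le\Gamma^{-2d}\varrho$. We prove the following statement.

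*If a node $v$ of height at most $h\le d$ receives an input $G$ with $\|G-G_v\|\le\Gamma^{-h}\varrho$, then its output is within $\Gamma^h\epsilon$ of $\mathcal S(G)$.*

This is clear at a leaf. At any other node put $e=\Gamma^{h-1}\epsilon$, so that $e\le\Gamma^{-h}\varrho$. By induction, the first call has error at most $e$.

The computed generator $\hat G'$ is then within $Ke+\epsilon\le2Ke$ of the exact Schur generator $G'$ of the received input. In turn, $G'$ is within $2K^2\Gamma^{-h}\varrho$ of the exact input of the second child. The sum of these distances is at most

$$4K^2\Gamma^{-h}\varrho\le\Gamma^{-(h-1)}\varrho,$$

so the induction hypothesis applies to the second call. Its output is within $e$ of $\mathcal S(\hat G')$, and hence within $3K^2e$ of $\mathcal S(G')$. The error after step 4 is at most

$$K(e+3K^2e)+\epsilon\le\Gamma e.$$

This completes the induction.

*Cost.* Choose $\epsilon=\Gamma^{-2d}\varrho\,2^{-cL}$ with a sufficiently large constant $c$. The pivot rows then have the required accuracy. By (5) and (20), so does $\mathcal R^\sharp(X)B$ as an approximation of $R^{-1}B$.

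The working precision is $w=O(L\log2n)$. The polynomial products on each level of the tree cost $\tilde O(m^\mu nw)$. By (2), the leaves cost $\tilde O(n\min\{m^4w,m^\mu w^2\})$ in total. Summing over the $d+1$ levels proves the lemma. ∎
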